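# A POLYNOMIAL-TIME STOCHASTIC SEARCH FOR NEAR-MAXIMUM LIKELIHOOD ESTIMATES IN GAUSSIAN LINEAR COVARIANCE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper presents a randomized recursion for estimating $p$ parameters that enter affinely into the covariance matrix of one $n$-dimensional Gaussian vector. The data are assumed to follow the model, and the parameters range over a convex body on which any two covariance matrices are within a factor $\kappa$ of each other. Nothing else is assumed about the design. Given standard access to the convex body, the recursion runs in polynomial time. Its expected Kullback-Leibler error and its expected shortfall from the global maximum of the log-likelihood are both $O(p\log^2\!\kappa\,\log(n\kappa))$. For some designs, every estimator has error at least of order $p\log\kappa$. Under an additional small-leverage condition, scoring started at the output converges to the global maximum likelihood estimate with high probability. By contrast, false local maxima can be present with probability tending to one, and for arbitrary data even approximate maximization is NP-hard.

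## 1. INTRODUCTION

Many identification problems require the maximum likelihood estimate (MLE) of parameters that enter linearly into a covariance matrix. The data are then distributed as

$$x\sim N(0,C(\theta)),\qquad C(\theta)=V_0+\theta_1V_1+\dots+\theta_pV_p, \tag{1.1}$$

with known symmetric $n\times n$ matrices $V_j$. One example is the signal-plus-noise problem, in which independent vectors $x_i\sim N(0,\Sigma+P_i)$ are observed, the $P_i$ are known, and $\Sigma$ is sought. Other examples are variance components in mixed models, and the initial-state and noise covariances of a Kalman filter model with known dynamics.

Spall [1987] introduced the simultaneous perturbation gradient estimate as a means of generating MLEs, and demonstrated it on the signal-plus-noise problem. That paper identifies the MLE with the consistent root of the score equation. It ends by proposing that a stochastic recursion bring the estimate near this root and that scoring complete the calculation. The log-likelihood $L(\theta)$ of (1.1) is not concave, however, and the root reached may be the wrong one. The purpose of the present paper is to give a stochastic first stage that provably reaches the right region in polynomial time.

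The scoring method for (1.1) is due to Anderson [1973]. Miller [1977] establishes a consistent root in mixed models, and Gross, Drton, and Petrović [2012] study the multiplicity of roots. The closest earlier result is that of Zwiernik, Uhler, and Richards [2017]. They show that hill climbing from a least squares estimate succeeds with high probability when there are identically distributed replicates whose number is a sufficiently large multiple of their dimension. Landscape results are also available for particular families (Busbib and Wiesel [2025], Wang et al. [2026]). Stochastic approximation with injected noise converges globally for general objectives (Gelfand and Mitter [1991]), but without a polynomial time bound. We know of no earlier polynomial-time estimator with error of order $p$, up to logarithms, for arbitrary $V_j$ and a single observation.

We obtain such an estimator by replacing each minimization in a standard iteration with a random draw at high temperature. False maxima arise when $C(\theta)$ is made nearly singular in directions chosen to be orthogonal to $x$. The key step below (Lemma 3) shows that the random draws reveal too little about $x$ for such directions to be selected.

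Section 2 gives the assumptions and the recursion. Section 3 proves the error bound, the convergence of the subsequent scoring iterations, and a lower bound for all estimators. Section 4 treats the signal-plus-noise problem, including its false maxima and its worst-case hardness. Section 5 discusses what remains open.

## 2. OVERVIEW OF THE TECHNIQUE

Subsection 2.1 states the conditions on the model, and Subsection 2.2 defines the estimate.

### 2.1 The Model and Associated Regularity Conditions

We assume the following throughout.

1. The set $\Theta\subset R^p$ is compact and convex with nonempty interior.
2. $C(\theta)$ is positive definite on $\Theta$, and a number $\kappa\ge e$ is known for which $C(\theta)\preceq\kappa C(\theta')$ for all $\theta,\theta'\in\Theta$.
3. The data satisfy $x\sim N(0,C(\theta^\circ))$ for some unknown $\theta^\circ\in\Theta$.

Only Theorem 4 dispenses with condition 3. The $V_j$ need not commute or be semidefinite, and $\theta^\circ$ may lie on the boundary of $\Theta$. Define

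$$f(\theta)=x^TC(\theta)^{-1}x+\log\det C(\theta),$$

so that $L=-f/2+\text{constant}$. We use $\theta^*$ for a maximizer of $L$ on $\Theta$. The error of an estimate is measured by

$$\mathrm{KL}(\theta)=\tfrac12\left\{\operatorname{tr}[C(\theta)^{-1}C(\theta^\circ)]-\log\det[C(\theta)^{-1}C(\theta^\circ)]-n\right\}.$$

This is the Kullback-Leibler divergence for the entire data vector, so the usual parametric rate corresponds to $\mathrm{KL}$ of order $p$.

### 2.2 The Estimate, $\hat\theta(m)$

Set

$$\ell=\log(n\kappa),\quad \rho=\frac1{4\log\kappa},\quad m=1+\lceil5\ell\log\kappa\rceil,\quad \beta_k=\frac{\rho}{24}(1+\rho)^{k-m}. \tag{2.1}$$

Fix any $\hat\theta(0)\in\Theta$ without reference to the data. For $k=1,\dots,m$, form

$$F_k(\theta)=x^TC(\theta)^{-1}x+\operatorname{tr}[C(\hat\theta(k-1))^{-1}C(\theta)],$$

and draw $\hat\theta(k)$ from the density

$$\pi_k(\theta)=Z_k^{-1}\exp[-\beta_kF_k(\theta)] \tag{2.2}$$

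with respect to the uniform probability measure $\nu$ on $\Theta$. Here $Z_k$ is the normalizing constant. The estimate is $\hat\theta(m)$.

Since $x^TC^{-1}x=\max_y(2y^Tx-y^TCy)$, the function $F_k$ is jointly convex in $(x,\theta)$. In particular, each draw is from a log-concave density. Minimizing $F_k$ instead would give a familiar majorization-minimization iteration (Stoica and Babu [2012]; see also Zhou et al. [2019]). Geometric temperature schedules were used for convex problems by Kalai and Vempala [2006]. In (2.1) the temperature stays high. Indeed, $\rho\le1/4$ and $\log(1+\rho)\ge7\rho/8$ give

$$b\equiv\sum_{k=1}^m\beta_k\le\frac{1+\rho}{24}<\frac1{18},\qquad \beta_1\le\frac{\beta_m}{n\kappa}. \tag{2.3}$$

## 3. THE ERROR IN $\hat\theta(m)$

### 3.1 Introduction

Subsection 3.2 contains four lemmas, and Subsection 3.3 derives the two main theorems from them. Subsection 3.4 compares the error with the best possible.

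Expectations are over both $x$ and the draws in (2.2). The letter $c$ denotes absolute positive constants, which may differ between occurrences. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

An invertible linear transformation of $x$, with the corresponding congruence of $C(\cdot)$, leaves $F_k$, $\mathrm{KL}$, and all differences of $L$ unchanged. In Subsections 3.2 and 3.3 the proofs therefore take $C(\theta^\circ)=I$. Then $\kappa^{-1}I\preceq C(\theta)\preceq\kappa I$. Put

$$W=C(\theta)^{-1},\qquad D=W-I,\qquad B=2\,\mathrm{KL}(\theta)=\operatorname{tr}D-\log\det W,$$

$$\Psi=x^T(D^2+D)x-\operatorname{tr}D .$$

A subscript $k$ on these quantities indicates evaluation at $\hat\theta(k)$.

Note that $\Psi=\nabla f(\theta)^T(\theta-\theta^\circ)$. For fixed $\theta$ its mean is $\|D\|_F^2$. When $\theta$ depends on $x$, however, a large eigenvalue of $D$ with eigenvector orthogonal to $x$ can make $\Psi$ very negative. This is the difficulty that the proof must overcome.

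### 3.2 Lemmas

**Lemma 1.** For $k=1,\dots,m$,

$$\beta_kE[\Psi_k+B_k-B_{k-1}]\le p .$$

*Proof.* Condition on $x$ and $\hat\theta(k-1)$. For $0<s\le1$ the set $\theta^\circ+s(\Theta-\theta^\circ)$ lies in $\Theta$. Hence

$$s^p\int\exp[-\beta_kF_k(\theta^\circ+s(\theta-\theta^\circ))]\,d\nu(\theta)\le Z_k,$$

with equality at $s=1$. The left derivative at $s=1$ is therefore nonnegative, which says that

$$\beta_k\int\nabla F_k(\theta)^T(\theta-\theta^\circ)\,\pi_k\,d\nu\le p .$$

At $\theta=\hat\theta(k)$,

$$\nabla F_k(\theta)^T(\theta-\theta^\circ)=x^T(W_k^2-W_k)x+\operatorname{tr}(W_{k-1}W_k^{-1})-\operatorname{tr}W_{k-1}.$$

Since $\operatorname{tr}(W_{k-1}W_k^{-1})\ge n+\log\det W_{k-1}-\log\det W_k$, the right side is at least $\Psi_k+B_k-B_{k-1}$. *Q.E.D.*

The next lemma will control the moderate eigenvalues of $D_k$. It is an instance of the information bound on selection bias of Russo and Zou [2020].

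**Lemma 2.** Let $Q(\theta)\succeq-I/4$ be a bounded measurable symmetric matrix function on $\Theta$ that does not depend on $x$, and let $Q_k=Q(\hat\theta(k))$. Then for $k=1,\dots,m$,

$$E[\operatorname{tr}Q_k-x^TQ_kx]\le2p\ell+2E\|Q_k\|_F^2 .$$

*Proof.* We have $0\le F_k\le\kappa(\|x\|^2+n)$ on $\Theta$. Fix $\theta\in\Theta$ and let $s=1/(n\kappa)$. By convexity, $F_k\le F_k(\theta)+\|x\|^2/n+1$ on the set $\theta+s(\Theta-\theta)$, whose $\nu$-measure is $s^p$. Restricting the integral for $Z_k$ to this set gives

$$\log\pi_k(\theta)\le p\ell+\beta_k(\|x\|^2/n+1). \tag{3.1}$$

The right side has mean at most $2p\ell$.

Let $g=\operatorname{tr}Q-x^TQx-2\|Q\|_F^2$. For fixed $\theta$, we have $E\exp(-x^TQx)=\det(I+2Q)^{-1/2}$. Because $u-\log(1+u)\le u^2$ for $u\ge-1/2$, it follows that $Ee^{g}\le1$. By Jensen's inequality,

$$\int g\,\pi_k\,d\nu\le\int\pi_k\log\pi_k\,d\nu+\log\int e^g\,d\nu .$$

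The last term has nonpositive mean, again by Jensen's inequality. Taking expectations and using (3.1) proves the lemma. *Q.E.D.*

Lemma 2 is too weak for the large eigenvalues, and the following lemma handles them. Its proof uses the theorem of Prékopa [1973] that marginals of log-concave functions are log-concave. It also uses the Cramér-Rao lower bound on a covariance matrix, which Chewi and Pooladian [2023] employ similarly in optimal transport.

**Lemma 3.** Let $M=I+2\sum_{k=1}^m\beta_kW_k$. Then

$$E[xx^T\mid\hat\theta(1),\dots,\hat\theta(m)]\succeq M^{-1}.$$

*Proof.* Given all the iterates, $x$ has density proportional to $e^{-U(x)}$, where

$$U(x)=\tfrac12\|x\|^2+\sum_{k=1}^m\left[\beta_kx^TW_kx+\log Z_k(x)\right].$$

By the joint convexity of $F_k$ and Prékopa's theorem, $\log Z_k(x)$ is concave in $x$. Thus $\nabla^2U\preceq M$ everywhere.

By (3.1) and (2.3), the conditional density has Gaussian tails. The function $U$ is smooth, and its first two derivatives grow at most polynomially because $\Theta$ is compact. Writing $E'$ for the conditional expectation, we may therefore integrate by parts to obtain

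$$E'[x\nabla U^T]=I,\qquad E'[\nabla U\nabla U^T]=E'[\nabla^2U]\preceq M .$$

Consequently

$$0\preceq E'[(x-M^{-1}\nabla U)(x-M^{-1}\nabla U)^T]\preceq E'[xx^T]-M^{-1}.\qquad\textit{Q.E.D.}$$

The last lemma concerns the global maximum and follows a standard argument (cf. Barron and Cover [1991]). For $u\in R^p$, put

$$A_\theta(u)=C(\theta)^{-1/2}\Big(\sum_{j=1}^pu_jV_j\Big)C(\theta)^{-1/2},\qquad |u|_\theta=\|A_\theta(u)\|_F .$$

The subscript is dropped when $\theta=\theta^\circ$. The Fisher information in direction $u$ is $|u|^2/2$. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $C(\theta)$, a Gaussian integration gives

$$h(\theta)\equiv-\log Ee^{[f(\theta^\circ)-f(\theta)]/4}=\sum_{i=1}^n\left[\tfrac12\log\frac{1+\lambda_i}2-\tfrac14\log\lambda_i\right]\ge0 .$$

**Lemma 4.** There is a random variable $R\ge0$ with $ER\le2p\ell$ and the following property. For every maximizer $\theta^*$, some $\theta'\in\Theta$ with $|\theta'-\theta^*|\le1$ satisfies

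$$\tfrac14[f(\theta^\circ)-f(\theta^*)]+h(\theta')\le R .$$

*Proof.* Let

$$Y=\int\exp\left\{\tfrac14[f(\theta^\circ)-f(\theta)]+h(\theta)\right\}d\nu,\qquad R=\log Y+p\ell+\tfrac14(\|x\|^2/n+1).$$

Then $EY=1$, so $ER\le p\ell+1/2$.

Let $s=1/(n\kappa)$ and $S=\theta^*+s(\Theta-\theta^*)$. On $S$, the quadratic term of $f$ exceeds its value at $\theta^*$ by at most $s\kappa\|x\|^2=\|x\|^2/n$, by convexity. The determinant term exceeds its value at $\theta^*$ by at most $n\log(1+s\kappa)\le1$. Also $|\theta-\theta^*|\le s\kappa\sqrt n\le1$ on $S$.

Take $\theta'$ to minimize $h$ on $S$, and restrict the integral for $Y$ to $S$. This gives the stated inequality. Its left side is nonnegative, so $R\ge0$. *Q.E.D.*

### 3.3 Theorems and Corollaries

**Theorem 1.** Under the conditions of Subsection 2.1,

$$E\,\mathrm{KL}(\hat\theta(m))\le c\,p\log^2\!\kappa\,\log(n\kappa), \tag{3.2a}$$

$$E\big[\max_\Theta L-L(\hat\theta(m))\big]\le c\,p\log^2\!\kappa\,\log(n\kappa). \tag{3.2b}$$

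*Proof.* Let $\Pi$ be the projection onto the eigenvectors of $D$ with eigenvalues greater than 4. Put $G=D\Pi$ and $H=D-G$. Then $G\succeq4\Pi$, the eigenvalues of $H$ lie in $[\kappa^{-1}-1,\,4]$, and

$$\Psi=\left[x^T(H^2+H)x-\operatorname{tr}H\right]+\left[x^TG^2x-\operatorname{tr}G\right]+x^TGx . \tag{3.3}$$

Consider the first bracket. We have $H^2+H\succeq-I/4$ and $\|H^2+H\|_F\le5\|H\|_F$. Lemma 2 with $Q=(H^2+H)/100$ therefore yields

$$E\left[x^T(H_k^2+H_k)x-\operatorname{tr}H_k\right]\ge\tfrac12E\|H_k\|_F^2-200p\ell . \tag{3.4}$$

For the second bracket we treat all stages together. Let $\bar G=\sum_k\beta_kG_k$ and $\bar\Pi=\sum_k\beta_k\Pi_k$. Since $W_k\preceq5I+G_k$,

$$M\preceq(1+10b)I+2\bar G,\qquad \bar\Pi\preceq\bar G/4,\qquad \bar\Pi\preceq bI .$$

Using $b<1/18$, we obtain

$$\operatorname{tr}(\bar\Pi M)\le\left(\frac{1+10b}4+2b\right)\operatorname{tr}\bar G\le\tfrac12\operatorname{tr}\bar G .$$

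Now $\operatorname{tr}G_k=\operatorname{tr}[(G_kM^{-1/2})(M^{1/2}\Pi_k)]$, so the Cauchy-Schwarz inequality gives

$$(\operatorname{tr}\bar G)^2\le\operatorname{tr}(\bar\Pi M)\sum_k\beta_k\operatorname{tr}(G_k^2M^{-1}).$$

The last sum is thus at least $2\operatorname{tr}\bar G$. The $G_k$ are functions of the iterates, so Lemma 3 implies

$$\sum_k\beta_kE[x^TG_k^2x-\operatorname{tr}G_k]\ge\sum_k\beta_kE\operatorname{tr}G_k . \tag{3.5}$$

We next compare these terms with $B$. An eigenvalue $d$ of $D$ contributes

$$d-\log(1+d)=d^2\int_0^1\frac{t\,dt}{1+td}$$

to $B$. For $\kappa^{-1}-1\le d\le4$, the integral lies between $1/10$ and $(\log\kappa)/(1-\kappa^{-1})\le2\log\kappa$. For $d>4$, the contribution is at most $d$. Hence

$$\|H\|_F^2\le10B,\qquad \rho B\le\tfrac12\|H\|_F^2+\operatorname{tr}G . \tag{3.6}$$

Combining (3.3)–(3.6), and discarding the nonnegative terms $x^TG_kx$ with $k<m$, we find

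$$\sum_k\beta_kE\Psi_k\ge\rho\sum_k\beta_kEB_k+\beta_mE[x^TG_mx]-200bp\ell .$$

Sum Lemma 1 over $k$ and insert this inequality. Since $(1+\rho)\beta_k=\beta_{k+1}$, the terms in $B_k$ telescope, leaving

$$(1+\rho)\beta_mEB_m+\beta_mE[x^TG_mx]\le mp+\beta_1B_0+200bp\ell .$$

Here $B_0\le n\kappa$, $m\le7\ell\log\kappa$, and $1/\beta_m=96\log\kappa$. By (2.3),

$$E[B_m+x^TG_mx]\le c\,p\ell\log^2\!\kappa , \tag{3.7}$$

which proves (3.2a).

For (3.2b), observe that

$$f(\theta)-f(\theta^\circ)=B+x^TDx-\operatorname{tr}D\le B+x^TGx+(x^THx-\operatorname{tr}H).$$

At $\theta=\hat\theta(m)$, Lemma 2 with $Q=-H/16$ bounds the mean of the last term by $32p\ell+E\|H_m\|_F^2/8$. By (3.6) and (3.7), $E[f(\hat\theta(m))-f(\theta^\circ)]\le cp\ell\log^2\!\kappa$. Finally, Lemma 4 gives $E[f(\theta^\circ)-\min f]\le8p\ell$. *Q.E.D.*

**Corollary 1-1.** Suppose also that membership in $\Theta$ can be tested, and that $\Theta$ lies between known concentric balls of radii $r_1<r_2$. Then an estimate satisfying (3.2a) and (3.2b) can be computed with a number of real arithmetic operations and membership tests that is polynomial in

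$$n,\quad p,\quad \log\kappa,\quad \log(r_2/r_1),\quad \log[2+x^TC(\hat\theta(0))^{-1}x].$$

*Proof.* We use the following consequence of Lovász and Vempala [2006, 2007]. Let $g$ be convex on such a set $\Theta$, with oscillation at most $\Delta$. Then one can generate a point of $\Theta$ whose law is within total variation distance $\delta$ of the density proportional to $e^{-g}$. The number of evaluations of $g$, membership tests, and arithmetic operations is polynomial in $p$, $\log(r_2/r_1)$, $\log(2+\Delta)$, and $\log(1/\delta)$.

Apply this to $g=\beta_kF_k$, with $\Delta=\kappa[x^TC(\hat\theta(0))^{-1}x+n]$ and $\delta=1/(mn\kappa)$. Given $x$, the law of the output changes by at most $1/(n\kappa)$ in total variation. We have $B\le n\kappa$, and the oscillation of $f$ is at most $\kappa\|x\|^2+n\log\kappa$. Both expectations in (3.2) therefore change by at most a constant. *Q.E.D.*

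*Note.* The sampler uses only values of $F_k$. The trace term is affine in $\theta$, and its coefficients are computed once per stage. In a state-space model, the remaining term $x^TC(\theta)^{-1}x$ is the normalized sum of squared innovations from one Kalman filter run.

We now turn to the exact MLE. Suppose that $V_1,\dots,V_p$ are linearly independent, and define

$$\omega=\max_{u\ne0}\|A(u)\|/\|A(u)\|_F .$$

Thus $\omega^2$ is a leverage. It is the largest share of the Fisher information in any parameter direction that one linear combination of the data can carry. Starting from $\tilde\theta(0)=\hat\theta(m)$, the scoring method constrained to $\Theta$ solves the convex problems

$$\tilde\theta(j+1)=\arg\min_{\theta\in\Theta}\left\{\nabla f(\tilde\theta(j))^T(\theta-\tilde\theta(j))+\tfrac12|\theta-\tilde\theta(j)|^2_{\tilde\theta(j)}\right\}. \tag{3.8}$$

**Theorem 2.** Assume the conditions of Subsection 2.1 and the linear independence of $V_1,\dots,V_p$. There is an event $\mathcal E$ of probability at least

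$$1-c\,\omega^2p\log^2\!\kappa\,\log(n\kappa)$$

on which $L$ has a unique global maximizer $\theta^*$ in $\Theta$ and

$$|\tilde\theta(j)-\theta^*|\le4^{-j}\sqrt n,\qquad j=0,1,2,\dots .$$

Moreover, $E[\,|\theta^*-\theta^\circ|^2;\mathcal E\,]\le3p$. The same conclusions hold for the estimate of Corollary 1-1.

*Proof.* We may assume that $\omega^2p$ is below any fixed absolute constant, since otherwise $\mathcal E$ can be taken empty. Let

$$\mathcal N(r)=\{\theta\in\Theta:|\theta-\theta^\circ|\le r/\omega\}.$$

This set is convex, and $\|C(\theta)-I\|\le r$ on it.

We first locate $\hat\theta(m)$ and $\theta^*$. Let $e_i$ be the eigenvalues of $C(\theta)-I=A(\theta-\theta^\circ)$. Along the segment $\theta^\circ+t(\theta-\theta^\circ)$,

$$\frac{dB}{dt}=\sum_i\frac{te_i^2}{(1+te_i)^2},\qquad \frac{dh}{dt}=\sum_i\frac{te_i^2}{4(1+te_i)(2+te_i)} .$$

Both functions increase along rays from $\theta^\circ$, and both are at least $|\theta-\theta^\circ|^2/17$ on $\mathcal N(0.01)$. For $r\le0.01$, both are therefore at least $r^2/(17\omega^2)$ outside $\mathcal N(r)$.

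By (3.2a) and Markov's inequality, $\hat\theta(m)\in\mathcal N(1/400)$ except with probability $c\omega^2p\ell\log^2\!\kappa$. If some maximizer lies outside $\mathcal N(1/400)$, then the point $\theta'$ of Lemma 4 lies outside $\mathcal N(1/800)$, because $\omega\le1/800$. This forces $R\ge1/(17\cdot800^2\omega^2)$, which has probability at most $c\omega^2p\ell$.

We next show that, except with probability $c\omega^2$,

$$0.99|u|\le\|A(u)x\|\le1.01|u|\quad\text{for all }u. \tag{3.9}$$

For $|u|=1$, the matrix $A(u)^2$ has trace 1, Frobenius norm at most $\omega$, and operator norm at most $\omega^2$. The chi-square inequality of Laurent and Massart [2000, Lemma 1] then gives

$$P\left(\big|\|A(u)x\|^2-1\big|>2\omega\sqrt t+2\omega^2t\right)\le2e^{-t}.$$

The unit sphere has a $1/4$-net of at most $9^p$ points, and the norm of a quadratic form is at most twice its largest absolute value on that net. With $t=10^{-6}/\omega^2$, it follows that (3.9) fails with probability at most $2\cdot9^pe^{-t}\le2e^{-t/2}\le c\omega^2$.

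Let $\mathcal E$ be the event on which (3.9) holds and $\mathcal N(1/400)$ contains both $\hat\theta(m)$ and every maximizer. Fix $\theta\in\mathcal N(0.01)$ and $A=A(u)$ with $|u|=1$. Then

$$u^T\nabla^2f(\theta)u=2\|W^{1/2}AWx\|^2-|u|_\theta^2,\qquad 0.98\le|u|_\theta^2\le1.021 .$$

Also $AWx=Ax-AW A(\theta-\theta^\circ)x$. On $\mathcal E$ the last term has norm at most $\omega(1.01/0.99)(0.01/\omega)$, so $0.979\le\|AWx\|\le1.021$. Consequently

$$0.87|u|^2\le u^T\nabla^2f(\theta)u\le1.13|u|^2\quad\text{on }\mathcal N(0.01). \tag{3.10}$$

In particular, the maximizer is unique.

Suppose that $\tilde\theta(j)\in\mathcal N(0.01)$, and let $J$ be the matrix of the norm $|\cdot|_{\tilde\theta(j)}$. In this norm, $\tilde\theta(j+1)$ is the projection onto $\Theta$ of $\tilde\theta(j)-J^{-1}\nabla f(\tilde\theta(j))$. Likewise $\theta^*$ is the projection of $\theta^*-J^{-1}\nabla f(\theta^*)$. By (3.10), the Hessian on the segment from $\tilde\theta(j)$ to $\theta^*$ lies between $0.84J$ and $1.16J$. Since projection is nonexpansive,

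$$|\tilde\theta(j+1)-\theta^*|\le0.16\sqrt{1.021/0.98}\;|\tilde\theta(j)-\theta^*|\le\tfrac14|\tilde\theta(j)-\theta^*| .$$

The initial distance is at most $1/(200\omega)\le\sqrt n$. By induction, all iterates remain in $\mathcal N(3/400)$ and converge as stated.

Finally, (3.10) and the optimality of $\theta^*$ give

$$0.87|\theta^*-\theta^\circ|^2\le-\nabla f(\theta^\circ)^T(\theta^*-\theta^\circ).$$

The variable $\nabla f(\theta^\circ)^Tu$ has mean zero and variance $2|u|^2$, so the squared dual norm of $\nabla f(\theta^\circ)$ has mean $2p$. The last bound follows because $2/0.87^2<3$. Only (3.2a) was used about the starting point, so Corollary 1-1 is covered as well. *Q.E.D.*

### 3.4 Comparison with the Best Possible Error

The factor $p$ in (3.2a), and one factor of $\log\kappa$, cannot be removed even with unlimited computation.

**Theorem 3.** Let $n=p$, $C(\theta)=\operatorname{diag}(\theta)$, and $\Theta=[1,\kappa]^p$ with $\kappa\ge e^8$. Every estimator $\check\theta$ with values in $\Theta$ satisfies

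$$\sup_{\theta^\circ\in\Theta}E\,\mathrm{KL}(\check\theta)\ge\frac{p\log\kappa}{24}.$$

*Proof.* Let the $\theta_j^\circ$ be independent and equal to $1$ or $\kappa$ with equal probability. Coordinate $j$ contributes $\psi(\theta_j^\circ/\check\theta_j)/2$ to the loss, where $\psi(u)=u-\log u-1$. The $N(0,\kappa)$ density is everywhere at least $\kappa^{-1/2}$ times the $N(0,1)$ density. Conditioning on the other coordinates, the mean contribution is therefore at least

$$\tfrac14\inf_{t>0}\left[\psi(1/t)+\kappa^{-1/2}\psi(\kappa/t)\right].$$

Since $\psi(1/t)\ge\log t-1$ and $\psi(u)\ge u/2-1$, the bracket is at least

$$\log t+\frac{\sqrt\kappa}{2t}-2\ge\tfrac12\log\kappa-\log2-1\ge\tfrac14\log\kappa .$$

Summing over $j$ gives at least $(p\log\kappa)/16$, which implies the claim. *Q.E.D.*

## 4. THE SIGNAL-PLUS-NOISE PROBLEM

### 4.1 Introduction

Let $x_i\sim N(0,\Sigma(\theta)+P_i)$, $i=1,\dots,N$, be independent $q$-vectors. Suppose that $\Sigma(\cdot)$ is affine, one-to-one, and positive definite on $\Theta$, with $\Sigma(\theta)\preceq\kappa\Sigma(\theta')$ there. The conditions of Subsection 2.1 then hold with $n=Nq$ for *every* choice of $P_i\succeq0$, so Theorem 1 applies. Theorem 2 takes the following form.

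**Corollary 2-1.** Suppose that $N_0\ge1$ of the noise covariances satisfy $P_i\preceq\tau\Sigma(\theta^\circ)$, the others being arbitrary. Then (2.2) followed by (3.8) converges geometrically to the global MLE with probability at least

$$1-c\,(1+\tau)^2\,\frac{p\log^2\!\kappa\,\log(Nq\kappa)}{N_0}.$$

*Proof.* Let $\Sigma^\circ=\Sigma(\theta^\circ)$ and $A_0=(\Sigma^\circ)^{-1/2}[\Sigma(\theta^\circ+u)-\Sigma^\circ](\Sigma^\circ)^{-1/2}$. The $i$th diagonal block of $A(u)$ is $K_i^TA_0K_i$, where $K_i=(\Sigma^\circ)^{1/2}(\Sigma^\circ+P_i)^{-1/2}$. The singular values of every $K_i$ are at most 1. For $N_0$ of the indices they are also at least $(1+\tau)^{-1/2}$. Hence $\omega^2\le(1+\tau)^2/N_0$. *Q.E.D.*

The next two subsections show that this conclusion holds despite the presence of false maxima, and that it depends on the data having come from the model.

### 4.2 False Maxima for Data from the Model

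Let $\Sigma$ range over the symmetric $2\times2$ matrices with $N^{-4}I\preceq\Sigma\preceq2I$, and let the true value be $I$. Take $P_1=0$ and $P_i=I$ for $i\ge2$. By Corollary 2-1, our procedure finds the global MLE with probability tending to one as $N\to\infty$.

**Proposition.** In this example, with probability tending to one, $L$ has a local maximum on $\Theta$ at which $\Sigma$ has an eigenvalue below $N^{-2}$.

*Proof.* Consider any $\Sigma$ with eigenvalues $N^{-2}$ and $\lambda\ge N^{-2}$. Let $s$ be the absolute sine of the angle between $x_1$ and the eigenvector for $\lambda$. Let $\Sigma'$ have eigenvalue $\max(\lambda,2N^{-2})$ along $x_1$ and eigenvalue $N^{-4}$ in the orthogonal direction. Replacing $\Sigma$ by $\Sigma'$ lowers the first observation's contribution to $f$ by at least

$$\tfrac12\|x_1\|^2N^2s^2+2\log N-\log2 .$$

The remaining part of $f$ has Lipschitz constant at most $\sum_{i\ge2}(\|x_i\|^2+2)$ in the operator norm. This is at most $7N$ with probability tending to one. Since $\|\Sigma-\Sigma'\|\le2s+2N^{-2}$, minimizing over $s$ gives

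$$f(\Sigma)-f(\Sigma')\ge2\log N-\log2-14/N-98/\|x_1\|^2 .$$

The right side does not involve $\Sigma$ and is positive with probability tending to one. In that case, a minimizer of $f$ on the compact set $\{\Sigma\in\Theta:\lambda_{\min}(\Sigma)\le N^{-2}\}$ has $\lambda_{\min}<N^{-2}$. It is therefore a local minimizer on $\Theta$. *Q.E.D.*

At such a point, every observation has its variance wrong by a factor of nearly two or more in one direction. The point also minimizes the function $F_k$ formed at it, so the iteration without randomization can remain there indefinitely.

### 4.3 Arbitrary Data

**Theorem 4.** Fix $0<\epsilon<1$, and let $\Sigma=\operatorname{diag}(\theta)$ and $\Theta=[1,2]^p$. Given rational $x_i$ and $P_i\succeq0$, it is NP-hard to find $\theta\in\Theta$ with $L(\theta)\ge\max_\Theta L-n^{1-\epsilon}$. This remains true when $p\le n^\epsilon$ and $\omega^2\le n^{\epsilon-1}$ at every point of $\Theta$.

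*Proof.* Positive one-in-three satisfiability is NP-complete (Schaefer [1978]). Equivalently, given $r$ triples of distinct indices, it is NP-complete to decide whether some $\theta\in\{1,2\}^p$ has sum 4 on every triple. Define

$$\Phi(\theta)=\sum_{v=1}^p[\log\theta_v-(\theta_v-1)\log2]+\sum_{\{u,v,w\}}\psi\!\left(\frac4{\theta_u+\theta_v+\theta_w}\right),$$

where the second sum is over the triples and $\psi$ is as in the proof of Theorem 3. Every term is nonnegative on $\Theta$, and $\Phi$ vanishes exactly at the solutions. There is an absolute $c_0>0$ such that $\Phi(\theta)<c_0$ places each $\theta_v$ strictly within $1/4$ of $\{1,2\}$ and each triple sum strictly within $1/4$ of 4. Rounding such a $\theta$ gives a solution.

We approximate $\Phi$ using two kinds of observations. Let $\Lambda$ be a large integer and $I_v$ the $v$th coordinate vector. The first kind has

$$P_i=\Lambda(I-aa^T/\|a\|^2),\qquad x_i=ya/\|a\|^2 .$$

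Taking the Schur complement in the direction $a$ shows that it contributes

$$\frac{y^2}{a^T\Sigma a}+\log(a^T\Sigma a)+\text{constant}+O(p/\Lambda)$$

to $f$. Use it with $(a,y)=(I_u+I_v+I_w,\,2)$ for each triple, and with $(a,y)=(I_v,0)$ for each $v$.

The second kind has $P_i=\Lambda^2I$ and $x_i=\Lambda^2tI_v$, where $t$ is rational and $|t^2-\log2|\le1/\Lambda$. It contributes $-\theta_v\log2+\text{constant}+O(p/\Lambda)$. Use it once for each $v$. For a polynomially large $\Lambda$, the resulting $f$ is within $c_0/8$ of $\Phi+\text{constant}$ throughout $\Theta$.

These data have total dimension $n_0=p(2p+r)$. Repeat every observation $n_1=\lceil4n_0/c_0+n_0\rceil^{\lceil1/\epsilon\rceil}$ times. This multiplies $f$ by $n_1$ and gives $n=n_0n_1$ and $\omega^2\le1/n_1$. Since $n^\epsilon\ge4n_0/c_0+n_0$, the stated restrictions on $p$ and $\omega$ hold, and $n^{1-\epsilon}\le c_0n_1/4$.

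If a solution exists, any $\theta$ as in the theorem satisfies $\Phi(\theta)\le c_0/4+c_0/2<c_0$. Rounding it and checking the triples therefore decides the instance. *Q.E.D.*

## 5. CONCLUDING REMARKS

For correctly specified Gaussian linear covariance models on a convex body, a sequence of $O(\log\kappa\,\log(n\kappa))$ log-concave draws attains the parametric error up to logarithmic factors, whatever the design. When the leverage $\omega^2$ is small relative to $1/[p\log^2\!\kappa\,\log(n\kappa)]$, scoring then produces the global MLE with high probability. This justifies, for these models, a two-stage strategy of the kind proposed by Spall [1987].

Several matters remain open. A factor of $\log\kappa\,\log(n\kappa)$ separates Theorems 1 and 3. We do not know whether the exact MLE can be computed in polynomial time for data from the model without the leverage condition. The constants are large, and no numerical study has been made. It would be of practical interest to determine whether the draws in (2.2) can be replaced by a modest number of two-evaluation simultaneous perturbation steps while retaining Lemma 3.
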